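# Breaking the Curses of Horizon and Dimensionality Together: Off-Policy Evaluation in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) on a continuous state space faces two obstacles. Importance sampling is exponential in the horizon $H$, and learning the dynamics is exponential in the dimension $d$. We determine when smoothness and boundedness suffice to avoid both. Suppose that the transitions are $L$-Lipschitz in total variation, that the densities and coverage ratios are bounded, and that the behavior policy is known. We give a convex program that estimates the value to accuracy $\varepsilon$ from $d^{O(L^2)}(H^2/\varepsilon)^{2+\gamma}$ episodes, for any fixed $\gamma>0$. It needs no mixing, realizable function class or score oracle, and the factor $d^{\Omega(L^2)}$ is necessary. If the transition densities are unbounded, the sample complexity becomes quasi-polynomial. For large $d$ and $H$, its logarithm is of order $L^2\log^2(H/\varepsilon)$, up to a factor $\log d$. In contrast, every estimator that does not use the behavior policy needs $\exp(\Omega(\min\{d,H/\varepsilon\}))$ transitions, even in the bounded case. This includes rollouts of a learned generative model.

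## 1 Introduction

In off-policy evaluation, episodes logged under a behavior policy $\mu$ are used to estimate the return of a target policy $\pi$. Many applications have both long episodes and high-dimensional observations, and each standard family of methods handles only one of these difficulties.

Importance sampling (Precup et al., 2000) is insensitive to the state space, but its variance can be exponential in $H$. Marginalized and doubly robust methods (Xie et al., 2019; Kallus & Uehara, 2020; Uehara et al., 2020) are polynomial in $H$. They require a small state space, or accurate estimates of value functions or density ratios.

Model-based methods move the difficulty to the transition kernel. Anonymous (n.d.) learns the kernel with a conditional diffusion Schrödinger bridge (CDSB), aiming to avoid both curses under boundedness and smoothness alone. The resulting error bound is polynomial in $H$ and $d$. However, it assumes a uniformly small score error and does not count the episodes needed to reach that error.

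This leaves the underlying question open: *do boundedness and smoothness permit OPE from a number of episodes polynomial in $d$, $H$ and $1/\varepsilon$?* A negative answer would be natural, since even one Lipschitz function cannot be learned from $\mathrm{poly}(d,1/\varepsilon)$ samples. We show that the answer is positive. The essential resource is the behavior policy, which the CDSB formulation treats as known but does not use.

**Contributions.** First, we construct an estimator whose sample size and running time are polynomial in $d$, $H$ and $1/\varepsilon$, with a nearly parametric dependence on $\varepsilon$. Second, we show that it remains quasi-polynomial when the transition densities are unbounded. Third, we prove lower bounds in both regimes. Fourth, we show that ignoring $\mu$ brings back both curses. Table 1 summarizes the results.

**Table 1:** Number of episodes, for fixed density and coverage constants and large $d$ and $H$. The assumptions are listed in Section 4.

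| Setting | Sufficient | Necessary |
|---|---|---|
| (1)–(4) | $d^{O(L^2)}(H^2/\varepsilon)^{2+\gamma}$ | $d^{\Omega(L^2)}$ |
| (1)–(3) | $d^{O(L^2\log^2(H/\varepsilon))}$ | $e^{\Omega(L^2\log^2(H/\varepsilon))}\,d^{\Omega(L^2\log(H/\varepsilon))}$ |
| (1)–(4), $\mu$ not used | | $H^{-1}e^{\Omega(\min\{d,L^2H/\varepsilon\})}$ |

### 1.1 Related Work

**Off-policy evaluation.** Guarantees based on smoothness, such as those of Tang et al. (2020) and the diffusion-based analysis of Chen et al. (2026), rely on accurate nonparametric approximation of a function of the state. The dimension-free bound of Li & Jiang (2026) assumes realizability and contains a data-dependent matching loss. Hu & Wager (2023) obtain dimension-free polynomial rates under uniform mixing. We know of no earlier bound polynomial in $d$, $H$ and $1/\varepsilon$ for unknown Lipschitz dynamics without mixing.

Our estimator combines windowed importance weights (Yuan et al., 2021; Hu & Wager, 2023) with future-dependent value functions tested against the past (Uehara et al., 2023). That last work assumes that suitable functions exist and that its tests identify them. We derive the corresponding properties from smoothness. Sekhari et al. (2021) also extrapolate from short windows, using exact low rank.

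**Curse of dimensionality.** Rust (1997) broke the curse for planning with *known* bounded Lipschitz transition densities. Bray (2022) showed that such density bounds strongly restrict the dynamics, which is one reason we also treat unbounded transition densities. Approximation by noise smoothing and spectral truncation is standard in learning theory (Klivans et al., 2008). Bizeul & Klartag (2025) study the cost of learning Lipschitz functions in high dimension through polynomial approximation and entropy bounds.

**Lower bounds.** We hide a latent chain behind random state labels, as in Foster et al. (2022) and Jia et al. (2024). The new requirement is that the labels be Lipschitz. One of our constructions uses random ball carving, in the spirit of Kindler et al. (2008). The bound for estimators that ignore $\mu$ adapts the confounding argument of Robins & Ritov (1997) and Robins et al. (2009).

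## 2 Problem Formulation

**Symbols and notations.** Let $\mathcal S=\mathcal A=[0,1]^d$, and write $x_t=(s_t,a_t)\in[0,1]^{2d}$. At time $t\le H$, the behavior policy draws $a_t\sim\mu_t(\cdot|s_t)$. Given the past, the law of the reward $r_t\in[0,1]$ and of the next state $s_{t+1}\sim T_t(\cdot|x_t)$ depends only on $x_t$. Put $R_t(x)=\mathbb E[r_t|x_t=x]$.

The laws of $x_t$ under $\mu$ and $\pi$ are $\nu_t$ and $d_t^\pi$. We write $\nu(f)=\int f\,d\nu$, $\|f\|_\nu$ for the $L^2(\nu)$ norm, $|\cdot|$ for the Euclidean norm, and $\mathrm{vol}$ for Lebesgue measure. Define

$$P_t(x,dx')=T_t(ds'|x)\,\pi_{t+1}(da'|s'),\qquad P_{i,j}=P_i\cdots P_{j-1},$$

$$\rho_t=\frac{d\pi_t}{d\mu_t}(a_t|s_t),\qquad \rho_{i,j}=\rho_{i+1}\cdots\rho_j,$$

with $P_{i,i}=I$ and $\rho_{i,i}=1$. A change of measure gives

$$\mathbb E[\rho_{i,j}f(x_j)\mid x_1,\dots,x_i]=P_{i,j}f(x_i).\tag{1}$$

**Problem setup.** We observe $n$ independent episodes under $\mu$, with empirical mean $\mathbb E_n$. Both policies are known, while the transitions and rewards are not. The goal is to estimate

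$$V^\pi=\sum_{t=1}^H d_t^\pi(R_t)=d_1^\pi(Q_1),\qquad Q_t=R_t+P_tQ_{t+1}.$$

Terms with time index $H+1$ are zero throughout.

## 3 The Windowed Moment Estimator

The estimator has three parameters: a frequency cutoff $m$, a window length $k$ and a tolerance $\delta$.

### 3.1 Low-Frequency Features

For $j\in\mathbb N_0^{2d}$, let $\phi_j(x)=\prod_{l:j_l\ne0}\sqrt2\cos(\pi j_lx^{(l)})$. These functions form an orthonormal basis of $L^2(\mathrm{vol})$. Let $\phi=(\phi_j)_{|j|^2\le m}$, and let $\Phi$ be its span. With $D=\binom{2d+m}{m}$, we have $\dim\Phi\le D$, and every retained feature satisfies $\|\phi_j\|_\infty\le\sqrt D$.

### 3.2 Windowed Value Functions

The space $\Phi$ is too small to approximate $Q_t$ accurately. We instead represent $Q_t$ as the conditional mean of a statistic of the next $12k$ steps. Let $J_t=\{t,\dots,\min(t+12k-1,H)\}$. For functions $g_{t,i}\in\Phi$, set

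$$F_t=\sum_{i\in J_t}\rho_{t,i}\big(r_i+g_{t,i}(x_i)\big),\qquad Z_t=F_t-r_t-\rho_{t+1}F_{t+1}.$$

By (1), their conditional means given $x_t$ are

$$U_t=\sum_{i\in J_t}P_{t,i}(R_i+g_{t,i}),\qquad e_t=U_t-R_t-P_tU_{t+1}.$$

Telescoping gives

$$\mathbb E[\rho_1F_1]-V^\pi=\sum_{t=1}^Hd_t^\pi(e_t).\tag{2}$$

### 3.3 Testing Against the Recent Past

For $t\le k$, let $\mathcal W_t$ contain the single weight $W=\rho_1\cdots\rho_t$, so that $\mathbb E[WZ_t]=d_t^\pi(e_t)$. For $t>k$, let $\mathcal W_t$ contain the vectors $W=\rho_{i,t}\phi(x_i)$ with $t-k\le i<t$. For these,

$$\mathbb E[WZ_t]=\nu_i(\phi\,P_{i,t}e_t).\tag{3}$$

**Algorithm 1: Windowed moment estimator**

1. Call $(g_{t,i})$ feasible if all its coefficients lie in $[-H,H]$ and $\mathbb E_n(|g_{t,i}(x_i)|-H)_+^2\le2\delta^2H^2$ for all $t$ and $i\in J_t$.
2. Among feasible families, minimize $\max_t\max_{W\in\mathcal W_t}|\mathbb E_n[WZ_t]|$.
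3. Output $\widehat V^\pi=\mathbb E_n[\rho_1F_1]$.

Since $Z_t$ is affine in the coefficients, this is a convex program.

## 4 Theoretical Analysis of the Estimator

Let $C\ge2$, $L\ge1$ and $B\ge3$ be known constants. We use the following assumptions, each for all $t$.

1. $\rho_t\le C$.
2. $\mathrm{TV}(T_t(\cdot|x),T_t(\cdot|x'))\le L|x-x'|$ for all $x,x'$.
3. $\nu_t\le B\,\mathrm{vol}$ and $d_t^\pi\le B\nu_t$.
4. $P_t(x,\cdot)\le B\nu_{t+1}$ for all $x$.

Assumption (4) is the pushforward coverage condition of Munos (2003) and Xie & Jiang (2021). Given (1), Assumptions (3) and (4) hold for some $B$ whenever the densities of $T_t$ and $\pi_t$ are bounded above and that of $\nu_t$ is bounded above and below.

Assumption (4) limits the information carried by one transition to $\log B$ nats, whereas (1)–(3) impose no such limit. For example, (2) holds for $s'=F(s,a)+\sigma z$, with standard Gaussian $z$ and reflection into the cube, as soon as $L\ge\mathrm{Lip}(F)/(\sigma\sqrt{2\pi})$. The policies and rewards may be arbitrary measurable functions, and the chain need not mix.

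Put

$$\ell=\begin{cases}\log B&\text{under (1)–(4)},\\ \log(BH/\varepsilon)&\text{under (1)–(3)}.\end{cases}$$

**Theorem 4.1** For every $\gamma\in(0,1]$ there is a constant $c=c(C,\gamma)$ with the following property. Let $\varepsilon,\xi\in(0,1]$. In either setting, Algorithm 1 with the parameters of Appendix A.2 satisfies $|\widehat V^\pi-V^\pi|\le\varepsilon$ with probability at least $1-\xi$, provided that

$$n\ge\exp\Big(cL^2\ell^2\log\Big(e+\frac d{L^2\ell^2}\Big)\Big)\Big(\frac{H^2}{\varepsilon}\Big)^{2+\gamma}\log\frac2\xi.$$

Its running time is polynomial in $n$, $d$ and $H$.

Under (1)–(4), the first factor is a power of $d$ whose exponent depends on neither $H$ nor $\varepsilon$. Under (1)–(3), the bound is quasi-polynomial, and it remains so if $B$ grows polynomially in $d$ and $H$.

The proof rests on a one-step estimate. A Lipschitz function is uniformly close to $\Phi$ only outside a small exceptional set, so we use a norm that measures the two parts separately. Fix $\theta\le1/100$, and for $0\le q\le13k$ set

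$$\Lambda_q=\begin{cases}B/\theta&\text{under (1)–(4)},\\ B(C/\theta)^q&\text{under (1)–(3)},\end{cases}\qquad \|h\|_{i,q}=\min_b\big\{\|b\|_\infty+\Lambda_q\|h-b\|_{\nu_i}\big\}.$$

For bounded $h$, the minimum is attained by clipping $h$. The norm is nondecreasing in $q$ and is at most $\|h\|_\infty$. It dominates $\|h\|_{\nu_i}$ and, by Assumption (3), also $|d_i^\pi(h)|$. Choose

$$\Lambda=\Lambda_{13k},\qquad\delta=\theta/\Lambda,\qquad m=\big\lceil8L^2\theta^{-2}\log^2(2B/\delta)\big\rceil.\tag{4}$$

**Theorem 4.2** Let $i<H$ and $0\le q<13k$. Let $h$ be bounded, and put $N=\|h\|_{i+1,q+1}$. Then:

(a) $\|P_ih\|_{i,q}\le N$.

(b) Some $g\in\Phi$ has coefficients in $[-N,N]$ and satisfies

$$\|P_ih-g\|_{i,q}\le4\theta N,\qquad\|(|g|-N)_+\|_{\nu_i}\le\delta^2N.$$

(c) $\|P_ih\|_{i,q}\le10\theta N+\theta^{-1}\Lambda_q^2\,|\nu_i(\phi\,P_ih)|$.

Iterating (b) represents $Q_t$ with an error exponentially small in the window length. Iterating (c) shows that a residual which passes the tests decays exponentially when propagated backward. Windows of logarithmic length therefore suffice, and their importance weights are only polynomially large.

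## 5 Lower Bounds

In this section $C\ge4$, $L\ge80$, $B\ge B_0$, $d\ge3$, $H\ge20$ and $\varepsilon\le1$. Here $B_0$ and $c_0$ are positive absolute constants. An estimator *succeeds* on a class if, on every instance, its error is at most $\varepsilon$ with probability at least $3/4$. It may know the initial state distribution.

**Theorem 5.1** In either setting of Theorem 4.1, every successful estimator needs $n\ge c_0\exp(c_0\min\{H,\Psi\})$ episodes, where

$$\Psi=\min\{d,L^2\ell^2\}+L^2\ell\,\log_+\frac d{L^2\ell^2}.$$

The cap at $H$ is unavoidable because of importance sampling. For fixed $C$, Theorems 4.1 and 5.1 have three consequences.

- Under (1)–(4) with $B$ fixed, the best exponent $\alpha$ in a bound $d^\alpha\,\mathrm{poly}(H/\varepsilon)$ is $\Theta(L^2)$.
- Under (1)–(3), no polynomial bound exists. For $d\asymp L^2\ell^2\le H$, the sample complexity is $\exp(\Theta(L^2\ell^2))$, so the squared logarithm is necessary.
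- Under (1)–(4) with $H=d$ and $\varepsilon=1$, the sample complexity is $e^{o(d)}$ if and only if $L\log B=o(\sqrt d)$.

**Theorem 5.2** An estimator that receives the episodes and $\pi$, but not $\mu$, succeeds under (1)–(4) only if

$$nH\ge c_0\exp\big(c_0\min\{d,L^2H/\varepsilon\}\big).$$

This holds even if the reward is known, deterministic and $L$-Lipschitz, and both policies are $L$-Lipschitz in total variation.

Theorem 5.2 applies to CDSB and to fitted Q-evaluation, whatever the architecture. It does not contradict bounds that are conditional on the model error. It shows that, on this class, making such a bound smaller than $\varepsilon$ takes exponentially many samples.

## 6 Conclusions

With a known behavior policy, boundedness and Lipschitz continuity remove the curses of horizon and dimensionality together. Dropping the bound on the transition densities costs a quasi-polynomial factor, while ignoring the behavior policy costs an exponential one.

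Two limitations remain. The constant $c(C,\gamma)$ is large and exponential in $1/\gamma$, so Theorem 4.1 is a complexity result rather than a tuning rule. Also, for $d\ge L^2\ell^2$ the exponents in Theorems 4.1 and 5.1 can differ by a factor $O(\min\{\ell,\log d\})$, and we have not closed this gap.

## References

R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

Anonymous. Schrödinger bridge to bridge generative diffusion method to off-policy evaluation. Manuscript under double-blind review, n.d.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

R. Bray. A comment on "Using randomization to break the curse of dimensionality". *Econometrica*, 2022.

X. Chen, Y. Jiao, L. Kang, J. Z. Yang, and C. Zhong. Offline deep Q* estimation with diffusion models. arXiv:2608.14401, 2026.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

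Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer, 1986.

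D. Precup, R. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.

A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

Z. Tang, Y. Feng, N. Zhang, J. Peng, and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. arXiv:2010.15392, 2020.

M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

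T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

T. Xie, Y. Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

C. Yuan, Y. Chandak, S. Giguere, P. Thomas, and S. Niekum. SOPE: Spectrum of off-policy estimators. *NeurIPS*, 2021.

## A Appendix

### A.1 Proof of Theorem 4.2

Let $\mathrm{fold}:\mathbb R^{2d}\to[0,1]^{2d}$ be the coordinatewise even, 2-periodic extension of the identity. Put $\beta=\delta/B$ and $\sigma^2=\theta^2/(16L^2\log(2/\beta))$. For an independent standard Gaussian $z$, define

$$\tilde x=\mathrm{fold}(x+\sigma z),\qquad Ku(x)=\mathbb E[u(\tilde x)|x].$$

Let $Gu$ be the $L^2(\mathrm{vol})$ projection of $Ku$ onto $\Phi$.

**Lemma 1** Let $x\sim\nu\le B\,\mathrm{vol}$.

(i) If $u$ is $2L$-Lipschitz, then $\Pr\{|u(x)-u(\tilde x)|>\theta\}\le\delta^2$.

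(ii) If $\|u\|_\infty\le1$, then $\|Ku-Gu\|_\nu\le\delta^2$, and the coefficient vector of $Gu$ has Euclidean norm at most 1.

*Proof.* (i) We use the Maurey–Pisier argument (Pisier, 1986). Let $\bar u=u\circ\mathrm{fold}$, which we may assume smooth by mollification. Let $y$ be uniform on $(\mathbb R/2\mathbb Z)^{2d}$. For each $\tau$, the point $y+\tau\sigma z$ is uniform and independent of $z$. By Jensen's inequality,

$$\mathbb Ee^{\lambda(\bar u(y+\sigma z)-\bar u(y))}\le\int_0^1\mathbb Ee^{\lambda\sigma\nabla\bar u(y+\tau\sigma z)\cdot z}\,d\tau\le e^{2\lambda^2\sigma^2L^2}.$$

For uniform $x$, the pair $(x,\tilde x)$ has the law of $(\mathrm{fold}\,y,\mathrm{fold}(y+\sigma z))$. The probability in question is then at most $2e^{-\theta^2/(8\sigma^2L^2)}\le\beta^2$. Under $\nu$, it is at most $B\beta^2\le\delta^2$.

(ii) We have $K\phi_j=e^{-\pi^2\sigma^2|j|^2/2}\phi_j$. Parseval's identity gives the coefficient bound and $\|Ku-Gu\|_{\mathrm{vol}}\le e^{-\pi^2\sigma^2m/2}\le\beta^2$. Passing to $\nu$ costs a factor $\sqrt B$. □

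*Proof of Theorem 4.2.* For every bounded $w$,

$$\|P_iw\|_{i,q}\le\theta\Lambda_{q+1}\|w\|_{\nu_{i+1}}.\tag{5}$$

Under Assumption (4), this follows from $\|P_iw\|_\infty\le B\|w\|_{\nu_{i+1}}$. In the other setting, it follows from

$$\|P_iw\|_{\nu_i}\le\sqrt C\,\|w\|_{\nu_{i+1}},\tag{6}$$

which holds in both settings because $\nu_iP_i=\rho_{i+1}\nu_{i+1}\le C\nu_{i+1}$.

If $N=0$, all claims follow from (5). By homogeneity, assume $N=1$. Write $h=b+w$ with $a=\|b\|_\infty$ and $\Lambda_{q+1}\|w\|_{\nu_{i+1}}=1-a$. Put $u=P_ib$. Then $|u|\le a$, the function $u$ is $2La$-Lipschitz, and $\|P_iw\|_{i,q}\le\theta(1-a)$. This proves (a).

Draw $x\sim\nu_i$, and call the pair $(x,\tilde x)$ *good* if $|u(x)-u(\tilde x)|\le\theta a$. By Lemma 1, it is bad with probability at most $\delta^2$.

(b) Take $g=Gu$. Split $u-Ku=\mathbb E[u(x)-u(\tilde x)|x]$ according to whether the pair is good. The good part is at most $\theta a$ in absolute value. The bad part has $L^2(\nu_i)$ norm at most $2a\delta$. Hence

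$$\|P_ih-g\|_{i,q}\le\theta a+\Lambda_q(2a\delta+a\delta^2)+\theta(1-a)\le4\theta.$$

The other claims follow from Lemma 1(ii) and $|Ku|\le1$.

(c) Put $\alpha=|\nu_i(\phi P_ih)|$ and $\delta_q=\theta/\Lambda_q\in[\delta,1]$. Write $P_iw=b'+w'$ with $\|b'\|_\infty\le\theta(1-a)$ and $\|w'\|_{\nu_i}\le\delta_q$. Let $v=u+b'$, so that $P_ih=v+w'$ and $|v|\le1$. On good pairs, $|v(x)-v(\tilde x)|\le2\theta$.

Define

$$\psi=\mathrm{sign}(v)(|v|-2\theta)_+,\qquad Y^2=\mathbb E\,\psi(\tilde x)^2.$$

On a good pair with $\psi(\tilde x)\ne0$, the number $v(x)$ has the sign of $\psi(\tilde x)$ and at least its absolute value. Every good pair therefore satisfies

$$\psi(\tilde x)^2\le v(x)\psi(\tilde x),\qquad(|v(x)|-4\theta)_+\le|\psi(\tilde x)|.\tag{7}$$

The first inequality and Lemma 1(ii) give

$$Y^2\le\nu_i(vK\psi)+2\delta^2\le\nu_i(vG\psi)+3\delta^2.$$

The coefficient vector of $G\psi$ has norm at most 1, so $|\nu_i(G\psi\cdot P_ih)|\le\alpha$. Jensen's inequality gives $\|K\psi\|_{\nu_i}\le Y$, so $\|G\psi\|_{\nu_i}\le Y+\delta^2$. Substituting $v=P_ih-w'$, we obtain

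$$Y^2\le\alpha+\delta_qY+4\delta_q^2,\qquad\text{and hence}\qquad Y\le3\delta_q+\sqrt\alpha.$$

The second inequality in (7) gives $\|(|v|-4\theta)_+\|_{\nu_i}\le Y+\delta$. Clipping $v$ at level $4\theta$ now yields

$$\|P_ih\|_{i,q}\le4\theta+\Lambda_q(Y+\delta+\delta_q)\le9\theta+\Lambda_q\sqrt\alpha\le10\theta+\Lambda_q^2\alpha/\theta.\qquad\square$$

### A.2 Proof of Theorem 4.1

Set $\theta=C^{-112/\gamma}$. Then $\theta\le1/100$, $10\theta\le\sqrt\theta$ and $C\le1/\theta$. Let $k$ be the least positive integer for which $\eta=\theta^{k/2}$ satisfies

$$80kB^3H^2\eta/\theta\le\varepsilon.$$

Choose $\delta$ and $m$ by (4), and solve the convex program to additive accuracy $H\eta\delta^2$. In both settings, $\Lambda_k\le B\theta^{-2k}$. Implicit constants below depend only on $C$ and $\gamma$.

**Step 1: concentration.** Divide all coefficients by $H$. Consider the coordinates of $WZ_t/H$, the variable $\rho_1F_1/H$, and the variables $(|g_{t,i}(x_i)|-H)_+^2/H^2$. There are at most $14kDH$ of these, and each depends on at most $24kD$ coefficients in $[-1,1]$. Each is bounded by $M=50kD^3C^{14k}$ and is $M$-Lipschitz in the coefficients, for the maximum norm.

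Let $\zeta=\eta\delta^2/\sqrt D$. Apply Hoeffding's inequality on a grid of mesh $\zeta/(4M)$. With probability at least $1-\xi$, all these empirical means are uniformly within $\zeta$ of their expectations, provided that

$$n\gtrsim M^2\zeta^{-2}\big(kD\log(M/\zeta)+\log(H/\xi)\big).\tag{8}$$

We work on this event. In particular, $|(\mathbb E_n-\mathbb E)[WZ_t]|\le H\eta\delta^2$ for every test.

**Step 2: a good feasible point exists.** If $t+12k>H$, take $g_{t,i}=0$, so that $U_t=Q_t$. Otherwise, start from $f_{t+12k}=Q_{t+12k}$. For $i=t+12k-1,\dots,t$, apply Theorem 4.2(b) with $h=f_{i+1}$ and $q=i-t$. Call the resulting function $g_{t,i}$, and set $f_i=P_if_{i+1}-g_{t,i}$.

By induction, $\|f_i\|_{i,i-t}\le H(4\theta)^{t+12k-i}$. The coefficients therefore lie in $[-H,H]$, and $\|(|g_{t,i}|-H)_+\|_{\nu_i}\le\delta^2H$. By Step 1, this family is feasible.

Unrolling the recursion gives

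$$P_{t,t+12k}Q_{t+12k}=\sum_{i\in J_t}P_{t,i}g_{t,i}+f_t.$$

Thus $Q_t-U_t=f_t$, and $\|Q_t-U_t\|_{\nu_t}\le H\theta^{6k}$. Since $e_t=(U_t-Q_t)-P_t(U_{t+1}-Q_{t+1})$, inequality (6) gives $\|e_t\|_{\nu_t}\le2\sqrt CH\theta^{6k}$.

For any bounded $f$, Bessel's inequality and Assumption (3) give $|\nu_i(\phi f)|\le\sqrt B\|f\|_{\nu_i}$. Also $|d_t^\pi(f)|\le\sqrt B\|f\|_{\nu_t}$. By (3) and (6), every test satisfies

$$|\mathbb E[WZ_t]|\le2\sqrt B\,C^{(k+1)/2}H\theta^{6k}\le2BH\theta^{5k}.$$

**Step 3: the output is accurate.** From now on, $g$, $Z$ and $e$ refer to the output of the program. By Steps 1 and 2, each of its population moments has norm at most

$$\alpha=2BH\theta^{5k}+3H\eta\delta^2,\qquad\text{where}\qquad\Lambda_k^2\alpha\le3B^3H\eta.$$

For $t\le k$, this gives $|d_t^\pi(e_t)|\le\alpha$ directly.

Let $t>k$. Feasibility and Step 1 imply $\|(|g_{t,i}|-H)_+\|_{\nu_i}\le2\delta H$, so $\|g_{t,i}\|_{i,13k}\le2H$. The same holds for $g_{t+1,i}$. The residual $e_t$ is a signed sum of at most $24k+1$ terms $P_{t,i}R_i$ and $24k$ terms $P_{t,i}g$, all with $i-t\le12k$. Theorem 4.2(a) therefore gives $\|e_t\|_{t,k}\le73kH$.

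Apply Theorem 4.2(c) for $i=t-1,\dots,t-k$, with $h=P_{i+1,t}e_t$ and $q=i-t+k$. By (3), each moment term is at most $\Lambda_k^2\alpha/\theta$. Since $d_t^\pi=d_{t-k}^\pi P_{t-k,t}$,

$$|d_t^\pi(e_t)|\le\|P_{t-k,t}e_t\|_{t-k,0}\le73kH(10\theta)^k+\frac{2\Lambda_k^2\alpha}\theta\le\Big(73k+\frac{6B^3}\theta\Big)H\eta.$$

Sum over $t$ in (2) and add the sampling error of $\rho_1F_1$. The result is

$$|\widehat V^\pi-V^\pi|\le80kB^3H^2\eta/\theta\le\varepsilon.$$

**Step 4: sample size and time.** Minimality of $k$ gives $k\lesssim\log(BH/\varepsilon)$ and $1/\eta\lesssim kB^3H^2/\varepsilon$. In both settings $\log\Lambda\lesssim\ell$. Hence $m\lesssim L^2\ell^2$, and

$$\log D\le m\log\big(e(1+2d/m)\big)\lesssim L^2\ell^2\log\big(e+d/(L^2\ell^2)\big).$$

Since $C^{28k}=\eta^{-\gamma/2}$, the right side of (8) is at most

$$(kD\Lambda)^{O(1)}\,\eta^{-2-\gamma/2}\log\frac H{\eta\xi}.$$

Absorbing logarithms into $B(H^2/\varepsilon)^{\gamma/2}$ gives the stated bound.

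The program has at most $12kDH$ variables in a box. Every coefficient vector with entries at most $HD^{-3/2}$ in absolute value is feasible. The ellipsoid method therefore reaches the required accuracy in polynomial time. □

### A.3 Proofs of Theorems 5.1 and 5.2

Both proofs use two separated sets that cannot be told apart from samples.

**Definition 1** A *hidden pair* with separation $r$, volume $w$ and leakage $\lambda(\cdot)$ is a random pair of Borel sets $S_+,S_-\subset[0,1]^{d-1}$ with two properties.

- Almost surely, $\mathrm{dist}(S_+,S_-)\ge r$ and $\mathrm{vol}(S_+)=\mathrm{vol}(S_-)\ge w/2$.
- There is a nonrandom law $\mathsf Q$ such that, for all $n$ and all $\sigma\in\{\pm\}^n$, the following holds. Draw the pair, and then draw $y_i$ independently and uniformly from $S_{\sigma_i}$. The law of $(y_1,\dots,y_n)$ is within total variation $\lambda(n)$ of $\mathsf Q^{\otimes n}$.

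**Lemma 2** Let $0<r\le1/40$, let $d'=d-2$, and let $1\le\kappa\le d'$ be an integer. There are hidden pairs with separation $r$ and

(a) $w=\frac1{12}e^{-20r\sqrt\kappa}$ and $\lambda(n)=4n^2e^{-\kappa/2}$, with $S_+\cup S_-$ nonrandom;

(b) $w=\frac1{12}e^{-40r^2\kappa}$ and $\lambda(n)=416\,n\,(2d'/\kappa)^{-\kappa/10}$.

The lemma is proved in Appendix A.4.

Let $I_+=[0,\frac13]$ and $I_-=[\frac23,1]$. Let $\chi$ equal 1 on $I_+$, equal 0 on $I_-$, and be linear in between. Write a state as $s=(s^{(1)},y)$. Call an action *keep* if $a^{(1)}\in I_+$ and *reset* if $a^{(1)}\in I_-$. All policies below are uniform within each of these two slabs, and $\pi$ always keeps. To a hidden pair we attach the function

$$\zeta(y)=\max\{-1,\ 1-2\,\mathrm{dist}(y,S_+)/r\},$$

which is $2/r$-Lipschitz and equals $\pm1$ on $S_\pm$.

Each proof constructs random instances indexed by $\omega=\pm1$. Their values depend only on $\omega$ and differ by more than $2\varepsilon$. Success then forces the two averaged laws of the data to have total variation distance at least $1/2$.

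*Proof of Theorem 5.1.* Take $r=2/L$. Let $p=1/2$ under (1)–(4), and $p=5\varepsilon/H$ under (1)–(3). Use independent hidden pairs $S_\pm^t$, $2\le t\le H$, of volume at least $w=9p/B$. Let $\zeta_t$ be the attached functions, and set $\zeta_1\equiv\omega$.

*The instance.* The initial state is uniform on $I_+\times[0,1]^{d-1}$ with probability $p$, in which case the episode is *live*. Otherwise it has the uniform law $\mathsf U_0$ on $I_-\times[0,1]^{d-1}$. Let $\mathsf U_\pm^t$ be uniform on $I_+\times S_\pm^t$, and define

$$T_t(\cdot|s,a)=(1-\chi(s^{(1)}))\,\mathsf U_0+\chi(s^{(1)})\sum_\pm\frac{1\pm\chi(a^{(1)})\zeta_t(y)}2\,\mathsf U_\pm^{t+1}.$$

In a live episode, keeping preserves the sign $\zeta_t(y)$ and resetting makes it uniform. The behavior policy keeps with probability $1/2$ and resets otherwise. Put $H_0=\min\{\lfloor H/2\rfloor,\lceil\Psi\rceil\}$. The reward is $(1+\chi(s^{(1)})\zeta_t(y))/2$ for $t>H_0$ and zero earlier. Thus $V^\pi=(H-H_0)(1+p\omega)/2$, and the gap is at least $pH/2>2\varepsilon$.

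*The assumptions.* We have $\rho_t\le2$, and $T_t$ has Lipschitz constant at most $9/2+1/r\le L$. The density of $\nu_t$ is at most $\max\{9/2,9p/w\}\le B$. In a live episode under $\mu$, each sign has probability at least $1/4$ at times $t\ge2$. Hence $d_t^\pi\le8\nu_t$. When $p=1/2$, the same fact gives $P_t(x,\cdot)\le16\nu_{t+1}$.

*Indistinguishability.* Generate the live indicators, actions, signs and rewards first. They are independent of the hidden pairs. Then generate the states. By Definition 1, replacing the live $y$'s at times $2,\dots,H_0$ by independent draws from $\mathsf Q$ changes the law of the data by at most $H_0\lambda(n)$.

If an episode resets during its first $H_0$ actions, its signs after time $H_0$ have a law that does not depend on $\omega$. The two laws of the data are therefore within

$$2H_0\lambda(n)+n2^{-H_0}.\tag{9}$$

For $B_0$ large enough, $\log(1/(12w))\ge\ell/2$. We may thus use Lemma 2(a) with $\kappa=\min\{d-2,\lfloor L^2\ell^2/6400\rfloor\}$. When $d\ge L^2\ell^2$, we may also use Lemma 2(b) with $\kappa=\lfloor L^2\ell/320\rfloor$. The better choice gives $\lambda(n)\le416n^2e^{-c_1\Psi}$ for an absolute $c_1>0$. Since $H_0\le\Psi+1$, expression (9) can reach $1/2$ only if $n\ge c_0e^{c_0\min\{H,\Psi\}}$. □

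*Proof of Theorem 5.2.* Put $b=\sqrt{14\varepsilon/H}\le1$ and $r=b/L$. Use one hidden pair from Lemma 2(a), with $\kappa=\min\{d-2,\lfloor1/(400r^2)\rfloor\}$. Its volume is at least $1/(12e)$.

At every time, $y$ is drawn afresh and uniformly from $S_+\cup S_-$. The behavior policy keeps with probability $\frac12+\frac b4\zeta(y)$ and resets otherwise. The first coordinate of the next state is uniform on $I_+$ with probability

$$\frac12+\frac{\omega b}6\,\chi(a^{(1)})\Big(\zeta(y)-\frac b2\Big)\in\Big[\frac14,\frac34\Big],$$

and uniform on $I_-$ otherwise. Initially the two slabs are equally likely. The reward is $\chi(s^{(1)})$. Then $V^\pi=H/2-\omega(H-1)b^2/12$, so the gap exceeds $2\varepsilon$.

For a uniform sign $\sigma$,

$$\mathbb E\Big[\Big(\frac12+\frac{b\sigma}4\Big)\Big(\sigma-\frac b2\Big)\Big]=0.$$

Consequently, once the signs are averaged out, the action types and the slabs of the states are independent fair bits under $\mu$, for either $\omega$.

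The transitions, reward and policies are $L$-Lipschitz. Moreover $\rho_t\le4$, $\nu_t\le300\,\mathrm{vol}$ and $P_t(x,\cdot)\le6\nu_{t+1}$, so (1)–(4) hold.

Generate the signs, actions and slabs first. Replacing all $nH$ vectors $y$ by independent draws from $\mathsf Q$ costs at most $\lambda(nH)$, and afterwards the law of the data does not depend on $\omega$. Success therefore requires $8(nH)^2e^{-\kappa/2}\ge1/2$, which proves the theorem. □

### A.4 Auxiliary Lemmas

We use two standard facts about continuous centered Gaussian processes $X$ and $X'$ on a compact set (Adler & Taylor, 2007).

- *Sudakov–Fernique.* If every increment of $X$ has variance at most that of the corresponding increment of $X'$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- *Borell–TIS.* If $\sup\mathrm{Var}\,X\le v$, then $\Pr\{\sup X>\mathbb E\sup X+u\}\le e^{-u^2/(2v)}$ for $u>0$.

*Proof of Lemma 2(a).* Work on the torus $\mathbb R^\kappa/\mathbb Z^\kappa$, and put $R=\sqrt\kappa/10$. Let $v_1$ and $v_0$ be the volumes of the balls of radii $R$ and $R-r$. A torus ball centered at 0 is a Euclidean ball intersected with $[-\frac12,\frac12]^\kappa$. The Euclidean volume formula and scaling give

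$$v_1\le(2\pi e/100)^{\kappa/2}\le\min\{\tfrac12,e^{-\kappa/2}\},\qquad v_0/v_1\ge(1-r/R)^\kappa\ge e^{-20r\sqrt\kappa}.$$

Draw $N=\lfloor1/(2v_1)\rfloor$ independent uniform centers. Let $E_j$ consist of the points within $R-r$ of center $j$ and farther than $R$ from every other center. These cells are pairwise $r$-separated. Their expected total volume is $Nv_0(1-v_1)^{N-1}\ge v_0/(8v_1)$. Fix centers for which the total volume is at least this bound, and extend the cells to $[0,1]^{d'}$ by taking products.

For independent uniform signs $\epsilon_j$, set $S_\pm=\bigcup_jI_{\pm\epsilon_j}\times E_j$. The separation and volume are as claimed. Let $\mathsf Q$ be uniform on $S_+\cup S_-$.

If the $n$ sampled points lie in distinct cells, their slabs are independent and uniform, whatever $\sigma$ is. The leakage is therefore at most the collision probability. Each cell has volume at most $v_0$, so this probability is at most $\binom n2\cdot8v_1\le4n^2e^{-\kappa/2}$. □

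*Proof of Lemma 2(b).* Let $\mathcal J$ be the set of vectors in $\{0,\pm1\}^{d'}$ with exactly $\kappa$ nonzero entries. Its size $N$ satisfies $(2d'/\kappa)^\kappa\le N\le3^{d'}$. Let $X$ be the centered stationary Gaussian field with covariance

$$\Gamma(h)=\frac1N\sum_{j\in\mathcal J}\cos(2\pi j\cdot h).$$

Then $\int_{[0,1]^{d'}}\Gamma^2=1/N$ and $\mathbb E(X(y+h)-X(y))^2\le4\pi^2(\kappa/d')|h|^2$.

*The sets.* Put $\tau=2\pi r\sqrt\kappa$. Call $y$ *regular* if $|X(y+h)-X(y)|\le2\tau$ for all $|h|\le r$. Comparison with the process $2\pi\sqrt{\kappa/d'}\,z\cdot h$, for standard Gaussian $z$, gives

$$\mathbb E\sup_{|h|\le r}\big(X(y+h)-X(y)\big)\le\tau.$$

The variances are at most $\tau^2/d'$. By Borell–TIS, each $y$ is irregular with probability at most $2e^{-d'/2}$.

Let $E_\pm$ be the set of regular points of $[0,1]^{d'}$ with $\pm X>\tau$. These two sets are $r$-separated. Hence

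$$S_\pm=(I_+\times E_\pm)\cup(I_-\times E_\mp)$$

are $r$-separated and have equal volume. Put $p_0=\Pr\{|X(0)|>\tau\}$. Integrating the Gaussian density over $[\tau,\tau+1]$ gives $p_0\ge e^{-\tau^2}/4$.

*The labels are nearly independent.* Let $\mathsf Q$ be uniform on $(I_+\cup I_-)\times[0,1]^{d'}$. Draw a sequence of independent points from $\mathsf Q$, and label each by $+$, $-$ or $0$ according to its membership in $S_\pm$. In the *ideal* experiment, the labels are instead independent of each other and of the points, and each sign has probability $p_0/2$.

Let $M=\lceil N^{1/4}\rceil$. Given the first $M$ points, their field values have covariance $I+\Sigma$, where $\mathbb E\|\Sigma\|_F\le M/\sqrt N$. We have

$$\mathrm{TV}\big(\mathcal N(0,I+\Sigma),\mathcal N(0,I)\big)\le2\|\Sigma\|_F.$$

This is trivial if $\|\Sigma\|_F\ge1/2$. Otherwise the Kullback–Leibler divergence is at most $\|\Sigma\|_F^2/2$, and Pinsker's inequality applies. The first $M$ labeled points can therefore be coupled with the ideal ones, except with probability

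$$\Delta=2M/\sqrt N+2Me^{-d'/2}\le8N^{-1/5}.$$

*Volume.* Apply Chebyshev's inequality to the fraction of nonzero labels among the first $M$ points, in both experiments. This gives

$$\Pr\{\mathrm{vol}(E_+\cup E_-)<p_0/2\}\le\Delta+\frac8{Mp_0^2}.$$

On this event, replace $(E_+,E_-)$ by $([0,1]^{d'},\emptyset)$. The pair then always has volume at least $p_0/3\ge\frac1{12}e^{-40r^2\kappa}$.

*Leakage.* Fix $\sigma\in\{\pm\}^n$. Scan the sequence, taking as $y_i$ the first point after $y_{i-1}$ with label $\sigma_i$. Outside the replacement event, this is exactly the sampling in Definition 1. In the ideal experiment it produces $\mathsf Q^{\otimes n}$, and by Markov's inequality it uses more than $M$ points with probability at most $2n/(p_0M)$. The leakage is thus at most

$$2\Delta+\frac8{Mp_0^2}+\frac{2n}{p_0M}\le\frac{26\,n}{p_0^2N^{1/5}}.$$

Finally, $r\le1/40$ gives $p_0^{-2}\le16e^{8\pi^2r^2\kappa}\le16\cdot2^{\kappa/10}\le16N^{1/10}$. Hence the leakage is at most $416\,nN^{-1/10}\le416\,n(2d'/\kappa)^{-\kappa/10}$. □
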